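\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Complexity of Time-Invariant Linear Programs with a Matrix Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing or maximizing the value of a linear program over a scalar parameter of its constraint matrix is NP-hard.
The multi-period models that motivate these problems are highly structured, since they repeat one block of constraints in every period.
We determine when this structure helps.
We consider $T$ identical periods of fixed size, linked by $k\ge1$ storage variables with prescribed initial and final levels, and a rational discount factor $\beta\in(0,1]$.
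With one storage variable and no discounting, both decision problems can be solved in time polynomial in $T$ and the encoding length.
For every other choice of $k$ and $\beta$, each problem is NP-complete for a fixed model, the input being the parameter interval and the horizon in unary.
In the same cases, each problem is NEXP-complete for a fixed model when the horizon, written in binary, is the only input.
The hard models have bounded variables and are feasible for all parameter values under consideration.
The lower bounds concern exact thresholds.
\end{abstract}

\section{Introduction}
Boveroux, Carvalho, Lodi and Louveaux~\cite{bcll} study linear programs with constraint matrix $A+\lambda D$, where the scalar $\lambda$ ranges over an interval.
They prove that comparing the best or the worst optimal value with a threshold is NP-complete.
Their motivation comes from production and energy planning, where a quantity such as an efficiency enters every period of a long horizon.
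Their hard instances do not have this form, which leaves room for better algorithms on multi-period models.

We study the most favourable situation, in which the periods have fixed size and identical data.
For a horizon $T\ge1$, let
\begin{equation*}
\begin{aligned}
f_T(\lambda)\;=\;\min\quad&\sum_{t=1}^T\beta^t\,\mathbf c^\top\mathbf x_t\\
\text{s.t.}\quad&E\mathbf s_{t-1}+E'\mathbf s_t+(A+\lambda D)\mathbf x_t\le\mathbf b\qquad(t=1,\dots,T),\\
&\mathbf s_0=\mathbf s^{\mathrm{in}},\qquad\mathbf s_T=\mathbf s^{\mathrm{out}}.
\end{aligned}
\tag{$\mathcal P_T(\lambda)$}\label{prob}
\end{equation*}
Each period has $m$ constraints and its own decisions $\mathbf x_t\in\mathbb R^n$.
Consecutive periods share only the vector $\mathbf s_t\in\mathbb R^k$, whose components we call \emph{storages}.
For example, a battery with charging efficiency $\lambda$ is one storage, governed by $s_t=s_{t-1}+\lambda x_{t,1}-x_{t,2}$.
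The number $\beta\in(0,1]$ is a discount factor.

For a given $\lambda$, the value $f_T(\lambda)$ can be computed in time polynomial in $T$ and the encoding length.
We ask whether the same holds for the extrema of $f_T$ over an interval.
The answer is positive for one undiscounted storage.
A second storage, or any amount of discounting, is enough to simulate nondeterministic computation.

\subsection{Related work}
Our results draw on parametric linear programming, periodically specified problems, and optimal growth theory.

The closest work is~\cite{bcll}, whose reduction starts from Matsui's multiplicative programs~\cite{matsui}.
That paper also gives efficient methods when $D$ has entries of one sign, one non-zero row, or one non-zero column.
Repeating a parametric balance equation in every period destroys all three properties.
Derval et al.~\cite{derval} point out that the rank of the perturbation then grows with the horizon, and they develop bounds on the value function.
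A single scalar also suffices for NP-hardness in bilevel linear programming~\cite{sugishita}.
In these hardness results the linear program is part of the input, whereas our period data are fixed once and for all.

Orlin~\cite{orlin} shows that periodic versions of many NP-complete problems are PSPACE-complete.
Gottesman and Irani~\cite{gi} study problems whose rules are fixed and whose only input is the size of the system.
They prove that tiling a square is NEXP-complete in this sense, while tiling a line is polynomial.
We use their formulation and their theorem.
Our programs extend along a line, and the digits of $\lambda$ supply the second dimension.

Discounted convex programs can have complicated optimal trajectories.
Boldrin and Montrucchio~\cite{bm} realize arbitrary smooth dynamics under strong discounting by prescribing a quadratic value function.
Chaotic trajectories also occur under weak discounting~\cite{nsy} and in dynamic linear programs~\cite{ny}.
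We borrow the quadratic value function.
Its compatibility with piecewise linear maps is the principle behind the sawtooth expansion of the square~\cite{yarotsky,bhh}.
For the tractable case, we use the steady-state normalization of turnpike theory~\cite{mckenzie} and the classical monotonicity of primal--dual trajectories~\cite{rockafellar}.

\subsection{Our contributions}
Section~\ref{sec:statement} states the decision problems and gives a reformulation that treats minimization and maximization together.
Section~\ref{sec:complexity} classifies all pairs $(k,\beta)$ with $k\ge1$ and $\beta$ rational.
For $(k,\beta)\ne(1,1)$, we construct fixed models for which the problems are NP-complete, given the interval and a unary horizon.
We also construct fixed models for which they are NEXP-complete, given only a binary horizon.
Thus, unless $\mathrm{EXP}=\mathrm{NEXP}$, even an algorithm designed for one model, one interval and one threshold cannot run in time polynomial in $T$.
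For $(k,\beta)=(1,1)$ and periods of fixed size, we give a polynomial algorithm with no assumption on the signs or the rank of $D$.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Problem statement}\label{sec:statement}
A \emph{model} is a choice of rational data $A,D,E,E',\mathbf b,\mathbf c,\mathbf s^{\mathrm{in}},\mathbf s^{\mathrm{out}},\beta$ in~\ref{prob}.
As in~\cite{bcll}, an infeasible program has value $+\infty$ and an unbounded one has value $-\infty$.
Given a model, a horizon $T$, a rational interval $\Lambda=[\lambda_1,\lambda_2]$ and a rational threshold $K$, we wish to decide whether
\begin{equation}
f_T(\lambda)\le K\quad\text{for some }\lambda\in\Lambda,\tag{D-min}\label{dmin}
\end{equation}
and whether
\begin{equation}
f_T(\lambda)\ge K\quad\text{for some }\lambda\in\Lambda.\tag{D-max}\label{dmax}
\end{equation}

\begin{definition}
A model is \emph{regular} if its constraints include finite lower and upper bounds on all variables, the boundary levels satisfy these bounds, and, for every $\lambda\in[0,1]$, any two storage vectors within the bounds can be joined in one period.
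\end{definition}

\begin{remark}
In a regular model, $f_T$ is finite on $[0,1]$ for every $T$.
All our hard models are regular, so their difficulty is not caused by infeasible or unbounded lower levels.
\end{remark}

\subsection{Auxiliary reformulations}
A \emph{moving polytope} is a family
\[
Z(\lambda)\subseteq[0,1]^k\times[0,1]^k\times\mathbb R,\qquad\lambda\in[0,1],
\]
given as the convex hull of finitely many \emph{generators} whose coordinates lie in $\mathbb Q[\lambda]$.
We read $(\mathbf u,\mathbf v,y)\in Z(\lambda)$ as a move from $\mathbf u$ to $\mathbf v$ at cost $y$.
For a rational penalty $P>0$, define
\begin{equation}\label{eq:phi}
\Phi_T(\lambda)=\min_{\substack{(\mathbf u_t,\mathbf v_t,y_t)\in Z(\lambda)\\t=1,\dots,T}}\ \sum_{t=1}^T\beta^ty_t+P\sum_{t=0}^T\beta^t\|\mathbf u_{t+1}-\mathbf v_t\|_1,
\end{equation}
where $\mathbf v_0=\mathbf 0$ and $\mathbf u_{T+1}=\mathbf 1$.
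This is the cost of going from $\mathbf 0$ to $\mathbf 1$ in $T$ moves when gaps between moves are penalized.

\begin{lemma}\label{lem:models}
Let $\kappa\in\mathbb Q$ and $g_T=\Phi_T+\kappa(1-\beta^T)$.
There are two regular models, each with $k$ storages and discount factor $\beta$, whose value functions on $[0,1]$ are $g_T$ and $Pk-g_T$ for every $T$.
\end{lemma}

\begin{proof}
We may use coefficients that are polynomials in $\lambda$.
Indeed, the storages can be copied into period variables, one period variable can be fixed to $1$, and each product $\lambda^jx$ can be computed by $j$ equations of the form $x'=\lambda x$.
This preserves boundedness for $\lambda\in[0,1]$.
We may also add any rational multiple of $1-\beta^T$ to the value function, by charging a constant in each period.
It therefore suffices to realize $\Phi_T$ and $Pk\beta^T-\Phi_T$.

For the first, take $\mathbf s_t\in[0,1]^k$, $\mathbf s_0=\mathbf 0$ and $\mathbf s_T=\mathbf 1$.
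Period $t$ chooses $(\mathbf u_t,\mathbf v_t,y_t)$ as a convex combination of the generators and has cost
\[
y_t+\beta^{-1}P\|\mathbf u_t-\mathbf s_{t-1}\|_1+P\|\mathbf s_t-\mathbf v_t\|_1.
\]
By the triangle inequality, minimizing over $\mathbf s_1,\dots,\mathbf s_{T-1}$ gives~\eqref{eq:phi}.

For the second, write $P\|\mathbf u_{t+1}-\mathbf v_t\|_1$ as the maximum of $\mathbf p_t^\top(\mathbf u_{t+1}-\mathbf v_t)$ over $\mathbf p_t\in[-P,P]^k$.
The vectors $\mathbf u_1-\mathbf v_0$ and $\mathbf u_{T+1}-\mathbf v_T$ are nonnegative, so we may fix $\mathbf p_0=\mathbf p_T=P\mathbf 1$.
The minimax theorem gives
\[
Pk\beta^T-\Phi_T(\lambda)=\min_{\mathbf p_1,\dots,\mathbf p_{T-1}}\ \sum_{t=1}^T\beta^t\max_{(\mathbf u,\mathbf v,y)\in Z(\lambda)}\bigl(\mathbf p_t^\top\mathbf v-\beta^{-1}\mathbf p_{t-1}^\top\mathbf u-y\bigr).
\]
The inner maximum is attained at a generator, so one epigraph variable per period represents it.
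The right-hand side is thus the value of a model with storages $\mathbf p_t$.
In both models every transition between storage levels is feasible, and all auxiliary variables can be given constant bounds.
\end{proof}

\section{Complexity}\label{sec:complexity}
Our main result is the following classification.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and a rational $\beta\in(0,1]$.
The following statements hold for each of the problems~\ref{dmin} and~\ref{dmax}.
\begin{enumerate}[label=(\alph*)]
\item If $(k,\beta)=(1,1)$ and $m,n$ are fixed, the problem can be decided in time polynomial in $T$ and in the encoding length of the model, $\Lambda$ and $K$.
\item If $(k,\beta)\ne(1,1)$, there are a regular model and a threshold $K$ for which the problem is NP-complete, the input being $\Lambda\subseteq[0,1]$ and $T$ in unary.
\item If $(k,\beta)\ne(1,1)$, there are a regular model and a threshold $K$ for which the problem with $\Lambda=[0,1]$ is NEXP-complete, the input being $T$ in binary.
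\end{enumerate}
\end{theorem}

Some restriction on $m$ and $n$ is needed in~(a), since $T=1$ is the general problem of~\cite{bcll}.
Section~\ref{sec:tilings} builds an interval map that verifies a tiling written in the digits of $\lambda$.
Sections~\ref{sec:two} and~\ref{sec:discount} force a linear program to follow this map, using a second storage and discounting, respectively.
Section~\ref{sec:complete} proves~(b) and~(c), and Section~\ref{sec:tractable} proves~(a).

\subsection{Encoding tilings in the parameter}\label{sec:tilings}
A \emph{tile system} consists of a finite set of tiles, the ordered pairs allowed as horizontal neighbours, the ordered pairs allowed as vertical neighbours, and the tiles allowed in the corners.
A \emph{tiling of size $W$} is a $W\times W$ array of tiles that obeys these rules.
We use two known results.

\begin{lemma}\label{lem:tiling}
\begin{enumerate}[label=(\roman*)]
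\item For some tile system, it is NP-complete to decide whether a given row of $W$ tiles is the first row of a tiling of size $W$~\cite[Chapter~7]{lp}.
\item For some tile system, it is NEXP-complete to decide, given $W$ in binary, whether a tiling of size $W$ exists~\cite{gi}.
\end{enumerate}
\end{lemma}

Part~(i) is the bounded tiling problem.
The tiles in its standard reduction depend only on the simulated machine, which we take to be a fixed machine for an NP-complete language.

\begin{definition}
A \emph{branch system} of rational slope $B>1$ is a finite list of maps
\[
F_i(s)=Bs+a_i+b_i\lambda,\qquad s\in J_i,
\]
where $a_i,b_i\in\mathbb Q$ and $J_i\subseteq[0,1]$ is a closed rational interval, possibly a point.
For all $\lambda\in[0,1]$ we require $F_i(J_i)\subseteq[0,1]$ and
\begin{equation}\label{eq:sep}
|F_i(s)-F_j(\tilde s)|<B|s-\tilde s|\qquad(i\ne j,\ s\in J_i,\ \tilde s\in J_j).
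\end{equation}
The system \emph{accepts} $(\lambda,T)$ if $T$ successive applications of branches lead from $0$ to $1$.
\end{definition}

\begin{lemma}\label{lem:encode}
For every tile system and every sufficiently large rational $B$, there is a branch system of slope $B$ with the following properties, where $T_W=2W^2+W+1$.
\begin{enumerate}[label=(\roman*)]
\item From a row of $W$ tiles one can compute, in polynomial time, an interval $\Lambda\subseteq[0,1]$ such that $(\lambda,T_W)$ is accepted for some $\lambda\in\Lambda$ if and only if the row is the first row of a tiling of size $W$.
\item The pair $(\lambda,T_W)$ is accepted for some $\lambda\in[0,1]$ if and only if a tiling of size $W$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
The system reads $\lambda$ twice.
The first pass checks that $\lambda$ encodes a finite word.
The second adds a copy of $\lambda$ delayed by one row, so that vertical neighbours appear in the same digit.

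\medskip\noindent\emph{Words.}
A \emph{symbol} is a tile together with two bits, called \emph{diagonal} and \emph{end}.
It is \emph{final} if both bits are set.
Number the symbols $1,\dots,M-1$, and let $0$ be a blank with neither bit set.
A word $w=w_1\dots w_L$ of symbols is \emph{proper} if $w_L$ is its only final symbol.
Let $W$ be the first position with the end bit, and put $w_j=0$ for $j\notin\{1,\dots,L\}$.
A proper word is \emph{valid} if:
\begin{itemize}
\item $w_1$ has the diagonal bit, and $w_j$ and $w_{j-1-W}$ have the same diagonal bit for $2\le j\le L$;
\item for $W<j\le L$, the symbols $w_{j-W}$ and $w_j$ have the same end bit and are allowed as vertical neighbours;
\item for $2\le j\le L$, either $w_{j-1}$ has the end bit or $w_{j-1},w_j$ are allowed as horizontal neighbours;
\item $w_1,w_W,w_{L+1-W},w_L$ carry corner tiles.
\end{itemize}
In a valid word, the diagonal bit marks the positions congruent to $1$ modulo $W+1$, and the end bit marks the multiples of $W$.
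The least positive integer with both properties is $W^2$, so $L=W^2$.
Valid words therefore correspond exactly to tilings, listed row by row.

A deterministic finite automaton, the \emph{checker}, tests a proper word for validity by reading the pairs
\[
(w_j,w_{j-W}),\qquad j=1,\dots,L+W.
\]
It remembers the previous pair, whether an end bit has been seen, and whether a test has failed.
The symbol $w_{L+1-W}$ is found in the first pair whose first entry is blank.
The last pair is the only one whose second entry is final.

\medskip\noindent\emph{Numbers.}
Take the states of the checker and one more state, called \emph{scan}, and number them $1,\dots,q_{\max}$.
Set
\[
C=(M+2)(q_{\max}+1),\qquad G=C+2,
\]
and let $B\ge GM^2+1$.
A state $q$ with a register $r\in[0,M+1]$ is represented by the point
\[
s=\frac{(M+2)q+r}{C}\in(0,1),
\]
which determines $q$ and $r$.
For digits $d_j\in\{0,\dots,M^2-1\}$, put
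\[
\langle d_1\dots d_L\rangle=G\sum_{j=1}^Ld_jB^{-j}\in[0,1).
\]
A digit $d$ can be \emph{read} from $r$ if the \emph{remainder} $Br-Gd$ lies in $[0,1]$; this implies $r\le1$.
The only digit that can be read from $\langle d_1\dots d_L\rangle$ is $d_1$, and the remainder is $\langle d_2\dots d_L\rangle$.

\medskip\noindent\emph{Branches.}
The system has the following branches.
\begin{enumerate}
\item The point $0$ goes to the scan state with register $\lambda$.
\item In the scan state, reading a symbol that is not final replaces the register by the remainder.
\item In the scan state, reading a final symbol with remainder $0$ leads to the initial state of the checker with register $\lambda$.
\item In a checker state, reading $d'+Md''$, where $0\le d',d''<M$ and $d''$ is not final, applies the transition for $(d',d'')$.
The new register is the remainder, increased by $M\lambda$ if $d'$ carries the first end bit seen by the checker.
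\item In a checker state, reading $d'+Md''$ with $d''$ final and remainder $0$ leads to the point $1$, provided that the checker accepts after $(d',d'')$.
\end{enumerate}
Branches of types 2 and 4 have slope $B$ in $s$.
The others are defined on single points, so they also have the required form.
All images lie in $[0,1]$.
Two domains with the same state have different digits and are at distance at least $(G-1)/(BC)>1/B$.
Any other two domains are at distance at least $1/C>1/B$.
Hence~\eqref{eq:sep} holds.

\medskip\noindent\emph{Correctness.}
The orbit of $0$ reaches the checker if and only if $\lambda=\langle w\rangle$ for a proper word $w$, and it then does so after $1+L$ steps.
During the next $W$ steps it reads $w_1,\dots,w_W$.
The register then holds
\[
\langle w_{W+1}\dots w_L\rangle+M\langle w_1\dots w_L\rangle,
\]
whose digits are $w_j+Mw_{j-W}$ for $j=W+1,\dots,L+W$.
The checker thus receives exactly the intended pairs.
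Consequently, $(\lambda,T)$ is accepted if and only if $\lambda=\langle w\rangle$ for a valid word $w$ and $T=1+L+(L+W)=T_W$.
Since $T_W$ determines $W$, this proves~(ii).

For~(i), let $w^0$ be the given row, with the diagonal bit on its first tile and the end bit on its last.
Take $\Lambda=[\langle w^0\rangle,\langle w^0\rangle+B^{-W}]$.
This is the set of registers from which the digits of $w^0$ can be read in succession.
It therefore lies in $[0,1]$, and it contains $\langle w\rangle$ exactly when $w$ begins with $w^0$.
\end{proof}

We next take the convex hull of the branches.
Because every branch has slope $B$, the function
\[
\ell_i(s)=B^2s^2-F_i(s)^2
\]
is affine in $s$.
Let $Y(\lambda)$ be the convex hull of the points $(s,F_i(s),\ell_i(s))$ with $s\in J_i$.
It is a moving polytope, with generators given by the endpoints of the intervals $J_i$.

\begin{lemma}\label{lem:variance}
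Every $(u,v,y)\in Y(\lambda)$ satisfies $y\ge B^2u^2-v^2$.
For given $u$ and $v$, equality holds at some point $(u,v,y)\in Y(\lambda)$ if and only if a branch maps $u$ to $v$.
\end{lemma}

\begin{proof}
Write $(u,v,y)=\sum_i\mu_i(\sigma_i,F_i(\sigma_i),\ell_i(\sigma_i))$ as a convex combination with one point $\sigma_i\in J_i$ for each branch.
The formula for the variance gives
\[
y-B^2u^2+v^2=\sum_{i<j}\mu_i\mu_j\Bigl(B^2(\sigma_i-\sigma_j)^2-\bigl(F_i(\sigma_i)-F_j(\sigma_j)\bigr)^2\Bigr).
\]
By~\eqref{eq:sep}, the sum is nonnegative, and it vanishes exactly when only one weight is non-zero.
\end{proof}

\subsection{Hardness with two storages}\label{sec:two}
The first storage follows the orbit, and the second holds its square.

\begin{proposition}\label{prop:two}
Let $k=2$, $\beta=1$ and $P=1$.
For every branch system there is a moving polytope such that $\Phi_T(\lambda)\ge0$, with equality if and only if $(\lambda,T)$ is accepted.
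\end{proposition}

\begin{proof}
Put $\pi(s,\tilde s)=\bigl((s+\tilde s)/2,\ s\tilde s\bigr)$.
The generators of $Z(\lambda)$ are
\begin{equation}\label{eq:gen}
\bigl(\pi(s,\tilde s),\ \pi(F_i(s),F_i(\tilde s)),\ 0\bigr),
\end{equation}
where $s$ and $\tilde s$ are endpoints of $J_i$, possibly equal.
All moves have cost zero.
Hence $\Phi_T(\lambda)\ge0$, with equality exactly when $T$ moves lead from $(0,0)$ to $(1,1)$ without gaps.

The expression~\eqref{eq:gen} is affine in each of $s$ and $\tilde s$, so it lies in $Z(\lambda)$ for all $s,\tilde s\in J_i$.
Taking $\tilde s=s$ shows that an accepting orbit $(s_t)$ yields such a path, namely $(s_t,s_t^2)$.

Conversely, let $(s_t,e_t)$, $t=0,\dots,T$, be such a path.
We have
\[
B^2s\tilde s-F_i(s)F_i(\tilde s)=\ell_i\bigl((s+\tilde s)/2\bigr).
\]
Applying this identity to the generators and taking convex combinations gives
\[
(s_{t-1},\ s_t,\ B^2e_{t-1}-e_t)\in Y(\lambda).
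\]
By Lemma~\ref{lem:variance},
\[
e_t-s_t^2\le B^2(e_{t-1}-s_{t-1}^2).
\]
Thus $B^{-2t}(e_t-s_t^2)$ is nonincreasing.
It vanishes at $t=0$ and at $t=T$, so every inequality is tight.
By Lemma~\ref{lem:variance} again, $(s_t)$ is an accepting orbit.
\end{proof}

\subsection{Hardness with one storage and discounting}\label{sec:discount}
With discount factor $B^{-2}$, the objective can play the role of the second storage.
To reach discount factors close to one, we insert idle periods.
The following notion records what has to be preserved.

\begin{definition}
A \emph{$\beta$-relaxation} consists of a moving polytope $Z(\lambda)$ with $k=1$ and a Lipschitz function $\psi:[0,1]\to\mathbb R$, with $\psi(0),\psi(1)\in\mathbb Q$, such that the \emph{slack}
\[
y-\beta^{-1}\psi(u)+\psi(v)
\]
is nonnegative on $Z(\lambda)$ for all $\lambda\in[0,1]$.
It \emph{accepts} $(\lambda,T)$ if $T$ moves of slack zero lead from $0$ to $1$ without gaps.
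\end{definition}

By Lemma~\ref{lem:variance}, $Y(\lambda)$ and $\psi(s)=s^2$ form a $B^{-2}$-relaxation that accepts the same pairs as the branch system.
The next lemma adapts the classical period-doubling construction for interval maps.

\begin{lemma}\label{lem:root}
Let $\beta\in(0,1)$ be rational.
For every $\beta^2$-relaxation there is a $\beta$-relaxation that accepts $(\lambda,2T-1)$ if and only if the former accepts $(\lambda,T)$.
\end{lemma}

\begin{proof}
Let $Z(\lambda)$ and $\psi$ be the given relaxation.
Choose an integer $R\ge1$ with $R/\beta>R+1$, and put $S=2R+1$.
We work on $[0,S+1]$ and rescale to $[0,1]$ at the end.
Define working moves and idle moves by
\[
Z^1=\{(u,S+v,\beta y):(u,v,y)\in Z(\lambda)\},\qquad Z^2=\{(S+v,v,0):v\in[0,1]\}.
\]
Let $\psi_0(s)$ equal $\psi(s)$ on $[0,1]$ and $\beta\psi(s-S)$ on $[S,S+1]$, and interpolate linearly in between.
With respect to $\psi_0$ and $\beta$, a working move has $\beta$ times its original slack, and an idle move has slack zero.

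It remains to penalize mixtures of the two kinds.
The function $\phi(s)=|s-R-1|$ is affine on each of $[0,1]$ and $[S,S+1]$, with values in $[R,R+1]$ there.
For a large integer $Q$, replace $\psi_0$ by $\psi_0+Q\phi$, and add $Q(\beta^{-1}\phi(u)-\phi(v))$ to the cost of each move of $Z^1\cup Z^2$ from $u$ to $v$.
This leaves their slacks unchanged and acts affinely on each of $Z^1$ and $Z^2$.
The convex hull of the two modified sets is therefore a moving polytope.

Consider a combination of a working move and an idle move with weights $\nu$ and $1-\nu$, and let $\omega=\min\{\nu,1-\nu\}$.
For a function $\chi$, let $\Delta_{\mathrm{in}}(\chi)$ be the weighted mean of its values at the two starting points, minus its value at their weighted mean.
Define $\Delta_{\mathrm{out}}(\chi)$ likewise from the two end points.
The slack of the combination is the mean of the two slacks plus
\begin{equation}\label{eq:jensen}
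\beta^{-1}\Delta_{\mathrm{in}}(\psi_0+Q\phi)-\Delta_{\mathrm{out}}(\psi_0+Q\phi).
\end{equation}
Since $\psi_0$ is Lipschitz, its contribution to~\eqref{eq:jensen} is at least $-C_0\omega$, where $C_0$ depends only on $\psi_0$, $S$ and $\beta$.
The starting points lie on opposite sides of the kink of $\phi$, and so do the end points.
Hence $\Delta_{\mathrm{in}}(\phi)$ and $\Delta_{\mathrm{out}}(\phi)$ both have the form $2\min\{\nu a,(1-\nu)a'\}$ with $a,a'\in[R,R+1]$.
It follows that~\eqref{eq:jensen} is at least
\[
\bigl(2Q(R/\beta-R-1)-C_0\bigr)\,\omega.
\]
Choose $Q$ so that the coefficient of $\omega$ is positive.
Then all slacks are nonnegative, and every proper mixture has positive slack.

A path of slack zero from $0$ therefore alternates between working and idle moves.
After $2T-1$ moves it is at $S+s_T$, where $s_0=0,s_1,\dots,s_T$ is a path of slack zero in the original relaxation.
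Every original path arises in this way, and the new path ends at $S+1$ exactly when $s_T=1$.
\end{proof}

\begin{proposition}\label{prop:discount}
For a $\beta$-relaxation and a penalty $P$ larger than the Lipschitz constant of $\psi$, we have
\[
\Phi_T(\lambda)\ge\psi(0)-\beta^T\psi(1),
\]
with equality if and only if $(\lambda,T)$ is accepted.
\end{proposition}

\begin{proof}
Let $\varepsilon_t\ge0$ be the slack of the $t$-th move in~\eqref{eq:phi}.
The objective equals
\[
\psi(0)-\beta^T\psi(1)+\sum_{t=1}^T\beta^t\varepsilon_t+\sum_{t=0}^T\beta^t\bigl(\psi(u_{t+1})-\psi(v_t)+P|u_{t+1}-v_t|\bigr).
\]
Each term of the last sum is nonnegative and vanishes exactly when $u_{t+1}=v_t$.
\end{proof}

\subsection{Completeness for NP and NEXP}\label{sec:complete}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Writing out all periods and splitting free variables gives an instance of the problem of~\cite{bcll} with finite values.
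Its size is polynomial in $T$ and in the encoding length of $\Lambda$.
Both decision problems for such instances belong to NP~\cite[Theorem~4]{bcll}.
This gives membership in NP for unary $T$ and in NEXP for binary $T$.

For hardness, take the tile system of Lemma~\ref{lem:tiling}(i) for~(b), and that of Lemma~\ref{lem:tiling}(ii) for~(c).
Surplus storages can be fixed to zero, so two cases remain.

If $k=2$ and $\beta=1$, apply Lemma~\ref{lem:encode} and Proposition~\ref{prop:two}.
Use the horizon $T=T_W$, and put $\kappa=K=0$.

If $k=1$ and $\beta<1$, choose $j\ge1$ such that $B=\beta^{-2^{j-1}}$ is large enough for Lemma~\ref{lem:encode}.
The branch system gives a $\beta^{2^j}$-relaxation.
Applying Lemma~\ref{lem:root} $j$ times gives a $\beta$-relaxation, and the horizon $T_W$ becomes $T=2^j(T_W-1)+1$.
Apply Proposition~\ref{prop:discount}, and put $\kappa=-\psi(1)$ and $K=\psi(0)-\psi(1)$.

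In both cases, $g_T=\Phi_T+\kappa(1-\beta^T)$ satisfies $g_T(\lambda)\le K$ if and only if the branch system accepts $(\lambda,T_W)$.
For~\ref{dmin}, use the first model of Lemma~\ref{lem:models} with threshold $K$.
For~\ref{dmax}, use the second with threshold $Pk-K$.
The models and thresholds depend only on the tile system and on $\beta$, and $T$ is a fixed quadratic polynomial in $W$.
The two parts of Lemma~\ref{lem:encode} thus give the required polynomial reductions.
\end{proof}

\subsection{The tractable case}\label{sec:tractable}
Let $k=1$ and $\beta=1$.
We first suppose that the cost of moving from level $s$ to level $s'$ is
\[
h(s,s')=\max_{1\le i\le N}h_i(s,s'),\qquad h_i(s,s')=\alpha_is+\gamma_is'+\delta_i,
\]
with $N$ fixed.
Collect the coefficients and the boundary levels $s_0,s_T$ in a vector $\theta\in\mathbb R^{3N+2}$.
Let $\Theta$ be the open set of those $\theta$ for which $h$ is coercive, that is, the origin is interior to the convex hull of the gradients $(\alpha_i,\gamma_i)$.
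Consider the linear program
\begin{equation}\label{eq:lp}
V_T(\theta)=\min\Bigl\{\sum_{t=1}^Ty_t\ \Bigm|\ y_t\ge h_i(s_{t-1},s_t)\ \text{ for all }t,i\Bigr\}
\end{equation}
in the $2T-1$ variables $s_1,\dots,s_{T-1},y_1,\dots,y_T$.

Call $\theta$ \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$.
By Lemma~\ref{lem:generic} in the appendix, for generic $\theta\in\Theta$ the program has a unique optimal solution, and its active constraints form a basis.
Let $I_t$ be the set of pieces active in period $t$.
We call $(I_1,\dots,I_T)$ the \emph{itinerary} of $\theta$.
We show that there are few itineraries, starting with an exchange argument.

\begin{lemma}\label{lem:valley}
Let $H:\mathbb R^2\to[0,+\infty]$ be convex with $H(0,0)=0$.
Suppose that $r_0,\dots,r_T$ is the unique minimizer of $\sum_tH(r_{t-1},r_t)$ among sequences with the same endpoints.
Then its positive terms, taken in order, are first nonincreasing and then nondecreasing.
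The same holds for the absolute values of its negative terms.
\end{lemma}

\begin{proof}
Otherwise there are $t_1<t_2<t_3$ such that $\tau=r_{t_1}/r_{t_2}$ and $\tau'=r_{t_3}/r_{t_2}$ both lie in $(0,1)$.
Replace the part between $t_1$ and $t_3$ by the path $\tau(r_{t_2},\dots,r_{t_3})$ followed by the path $\tau'(r_{t_1},\dots,r_{t_2})$.
The first ends at $r_{t_1}r_{t_3}/r_{t_2}$, where the second starts.
Together they lead from $r_{t_1}$ to $r_{t_3}$ in $t_3-t_1$ steps.
Scaling by a factor in $(0,1)$ does not increase $H$, so the new sequence is also optimal.
It is different, because its largest absolute value between $t_1$ and $t_3$ is smaller.
This contradicts uniqueness.
\end{proof}

\begin{proposition}\label{prop:few}
For fixed $N$, one can compute in time polynomial in $T$ a list that contains the itinerary of every generic $\theta\in\Theta$.
\end{proposition}

\begin{proof}
A \emph{step of type $I$} from $(s,p)$ to $(s',p')$ is a pair of vectors $\xi=(s,s')$ and $\eta=(-p,p')$ with two properties.
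The pieces active at $\xi$ are exactly those in $I$, and $\eta$ is a convex combination of their gradients with positive weights $\mu_i$.
The steps of a given type form a product of two convex sets, so $\xi$ and $\eta$ can be interpolated independently.

For a second step $(\tilde\xi,\tilde\eta)$ of type $\tilde I$, we have
\[
h(\tilde\xi)-h(\xi)-\eta^\top(\tilde\xi-\xi)=\sum_{i\in I}\mu_i\bigl(h(\tilde\xi)-h_i(\tilde\xi)\bigr)\ge0,
\]
with equality only if $I\subseteq\tilde I$.
Adding the symmetric inequality gives
\begin{equation}\label{eq:mono}
(s'-\tilde s')(p'-\tilde p')\ge(s-\tilde s)(p-\tilde p),\quad\text{with equality only if }I=\tilde I.
\end{equation}

Fix a generic $\theta\in\Theta$.
The active constraints of~\eqref{eq:lp} are independent, so the optimal multipliers $\mu_{t,i}$ are unique.
By strict complementarity~\cite{gt}, they are positive exactly for $i\in I_t$.
Dual feasibility says that
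\[
\sum_i\mu_{t,i}=1,\qquad\sum_i\mu_{t,i}(\alpha_i,\gamma_i)=(-p_{t-1},p_t)
\]
for some numbers $p_0,\dots,p_T$.
Period $t$ is thus a step of type $I_t$ from $(s_{t-1},p_{t-1})$ to $(s_t,p_t)$.

\medskip\noindent\emph{Normalization.}
A strictly complementary solution of the linear program $\min_sh(s,s)$ gives a step of some type $I^*$ from a point $(s^*,p^*)$ to itself.
Subtract $h(s^*,s^*)+p^*(s'-s)$ from all pieces, and translate the storage level by $s^*$.
This changes the objective by a constant and preserves uniqueness and the active sets.
We may therefore assume that $s^*=p^*=0$ and $h\ge0=h(0,0)$.
The convex conjugate then also satisfies $h^*\ge0=h^*(0,0)$.

Lemma~\ref{lem:valley} applies to $(s_t)$ with $H=h$.
It also applies to $(p_t)$ with $H(p,p')=h^*(-p,p')$.
Indeed, every sequence $(\tilde p_t)$ with the same endpoints satisfies
\[
\sum_th^*(-\tilde p_{t-1},\tilde p_t)\ge p_Ts_T-p_0s_0-\sum_th(s_{t-1},s_t)
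\]
by the Fenchel--Young inequality.
Equality holds exactly when each $(-\tilde p_{t-1},\tilde p_t)$ is a subgradient of $h$ at $(s_{t-1},s_t)$.
By uniqueness of the multipliers, this means $\tilde p=p$.

Comparing each period with the stationary step in~\eqref{eq:mono} shows that $s_tp_t$ is nondecreasing.
Cut $\{0,\dots,T\}$ where its sign changes and at the four turning points provided by Lemma~\ref{lem:valley}.
We obtain at most seven \emph{windows}.
In each window, $s_tp_t$ has constant sign.
Moreover, both $s_t$ and $p_t$ are monotone along the times of the window at which $(s_t,p_t)$ lies in a given open quadrant.
At most six periods join different windows, so it suffices to describe the periods inside one window.

\medskip\noindent\emph{Windows with $s_tp_t=0$.}
The comparison with the stationary step is tight, so all periods have type $I^*$.

\medskip\noindent\emph{Windows with $s_tp_t<0$.}
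The points $(s_t,p_t)$ lie in two opposite open quadrants.
Label each period by its type and the quadrant in which it ends.
Suppose that periods $t_1<t_2<t_3$ start in the same quadrant and that $t_1$ and $t_3$ have the same label.
We claim that $t_2$ has this label too.

By monotonicity, we can interpolate the steps $t_1$ and $t_3$ to obtain a step of their type that starts at $(s_{t_2-1},p_{t_2-1})$.
It ends at a point $(s',p')$ in their common end quadrant.
Comparing it with period $t_2$ in~\eqref{eq:mono} gives $(s'-s_{t_2})(p'-p_{t_2})\ge0$.
This product would be negative if $(s_{t_2},p_{t_2})$ were in the opposite quadrant.
Hence all three periods end in the same quadrant, and $p_{t_2}$ lies between $p_{t_1}$ and $p_{t_3}$.
Now interpolate again, this time so that $s=s_{t_2-1}$ and $p'=p_{t_2}$.
In the comparison with period $t_2$, both sides of~\eqref{eq:mono} vanish.
The types are therefore equal, which proves the claim.

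For each of the two quadrants, list the labels of the periods that start there.
By the claim, each list consists of at most $2^{N+1}$ runs of equal labels.
The two lists and the initial quadrant determine all types in the window, because each label specifies the list to be read next.

\medskip\noindent\emph{Windows with $s_tp_t>0$.}
Reversing time and negating $p$ preserves~\eqref{eq:mono} and leads to the previous case.

\medskip
An itinerary is therefore described by a bounded number of integers in $\{0,\dots,T\}$ and a bounded number of labels, with bounds depending only on $N$.
We enumerate all such descriptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We express both problems as first-order sentences over the reals with a bounded number of variables.

Regard each sequence of Proposition~\ref{prop:few} that selects $2T-1$ constraints as a candidate basis of~\eqref{eq:lp}.
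Consider the statement that this basis is nonsingular, primal feasible and dual feasible at $\theta$, with objective value $v$.
By Cramer's rule, it consists of $O(T)$ polynomial conditions on $(\theta,v)$, each of degree $O(T)$.
The number of variables is fixed, so these polynomials can be computed by interpolation in time polynomial in $T$.
Let $\Gamma$ be the set of pairs $(\theta,v)$ for which some candidate satisfies the statement.

Over $\Theta$, the set $\Gamma$ is contained in the graph of $V_T$, and it contains this graph at all generic points.
Generic points are dense.
The function $V_T$ is continuous on $\Theta$, because coercivity holds uniformly near each point of $\Theta$.
Hence, for every $\theta\in\Theta$,
\begin{equation}\label{eq:closure}
V_T(\theta)=v\quad\Longleftrightarrow\quad(\theta,v)\text{ lies in the closure of }\Gamma.
\end{equation}
Expressing the closure takes a bounded number of additional quantified variables.

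Now consider an arbitrary model with $k=1$ and $\beta=1$.
For $R,P>0$, let $h_{\lambda,R,P}(s,s')$ be the minimum of
\[
\mathbf c^\top\mathbf x+P|s-u|+P|s'-u'|
\]
over $(u,u',\mathbf x)\in[-R,R]^{n+2}$ with $Eu+E'u'+(A+\lambda D)\mathbf x\le\mathbf b$.
If this polytope is nonempty, the function is finite and coercive.
By linear programming duality, it is then the maximum of $N$ affine functions, with repetitions allowed, where $N$ depends only on $m$ and $n$.

We have $f_T(\lambda)\le K$ if and only if there is $R>0$ such that, for every $P>0$, some $\theta$ with boundary levels $s^{\mathrm{in}},s^{\mathrm{out}}$ represents $h_{\lambda,R,P}$ and satisfies $V_T(\theta)\le K$.
For necessity, choose $R$ to bound a solution of cost at most $K$.
For sufficiency, let $P\to\infty$.
The penalized differences tend to zero, and by compactness the minimizers have a limit point that is feasible for~\ref{prob} and has cost at most $K$.

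The statement that $\theta$ represents $h_{\lambda,R,P}$ is a first-order formula with boundedly many variables and with coefficients taken from the model.
Together with~\eqref{eq:closure}, this gives a formula of polynomial size for $f_T(\lambda)\le K$.
The condition $f_T(\lambda)\ge K$ says that $f_T(\lambda)\le K'$ fails for every $K'<K$.
Quantifying over $\lambda\in\Lambda$ and applying Lemma~\ref{lem:renegar} in the appendix decides both problems in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For identical periods of fixed size with prescribed boundary levels, optimizing over a matrix parameter is polynomial in the horizon when there is one storage and no discounting.
Unless $\mathrm P=\mathrm{NP}$, this cannot be extended to two storages or to any rational discount factor below one.
In those cases, the horizon of a fixed model already encodes an NEXP-complete problem.

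The exponent of our algorithm depends on the size of a period, and we have not tried to make it small.
We also do not determine the complexity of the tractable case when $T$ is written in binary; Theorem~\ref{thm:main}(a) places it in EXP.
Finally, the hard models use the digits of $\lambda$ to very high precision, so our bounds do not exclude efficient additive approximation.

\appendix
\section{Auxiliary results used in the proof of Theorem~\ref{thm:main}(a)}

\begin{lemma}\label{lem:generic}
For generic $\theta\in\Theta$, the program~\eqref{eq:lp} has a unique optimal solution, and the constraints active at this solution are linearly independent.
\end{lemma}

\begin{proof}
By genericity, the $\alpha_i$ are distinct, the $\gamma_i$ are distinct and non-zero, any three gradients are affinely independent, and no four pieces agree at a point.
Two pieces $i\ne j$ agree on the line
\begin{equation}\label{eq:line}
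s'=\rho_{ij}s-\frac{\delta_i-\delta_j}{\gamma_i-\gamma_j},\qquad\rho_{ij}=-\frac{\alpha_i-\alpha_j}{\gamma_i-\gamma_j}\ne0.
\end{equation}
Three pieces agree at one point, which we call a \emph{corner}.
Its coordinates are rational functions of $\theta$, and its first coordinate is non-zero.

A rational equation over $\mathbb Q$ that holds at $\theta$ holds identically.
It thus remains true when all $\alpha_i$ are multiplied by $\tau\ne0$.
This substitution multiplies $\rho_{ij}$ by $\tau$ and divides the first coordinate of each corner by $\tau$.
It leaves the constant in~\eqref{eq:line} and the second coordinate of each corner unchanged.

\medskip\noindent\emph{Independence.}
Suppose that $(\nu_{t,i})$ is a non-trivial linear dependence among the constraints active at a feasible point.
Then there are $q_0,\dots,q_T$ such that, for all $t$,
\[
\sum_i\nu_{t,i}=0,\qquad\sum_i\nu_{t,i}(\alpha_i,\gamma_i)=(-q_{t-1},q_t).
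\]
The gradients active in one period are affinely independent, so $q\ne0$.
Let $t_0,\dots,t_1$ be a maximal run of indices with $q_t\ne0$.
For $t_0<t\le t_1$, at least two pieces are active in period $t$, so $s_t$ is obtained from $s_{t-1}$ by a map~\eqref{eq:line}.
If $t_0>0$, then $q_{t_0-1}=0\ne q_{t_0}$.
This requires three active pieces, since the $\alpha_i$ are distinct, and so $s_{t_0}$ is the second coordinate of a corner.
Likewise, if $t_1<T$, then $s_{t_1}$ is the first coordinate of a corner.

Composing the maps expresses $s_{t_1}$ as a rational function of $\theta$ that does not involve $s_T$ and becomes a polynomial in $\tau$ under the substitution.
If $t_1=T$, this contradicts the algebraic independence of $s_T$.
If $t_1<T$, it equates a polynomial in $\tau$ with a non-zero multiple of $1/\tau$, which is impossible.

\medskip\noindent\emph{Uniqueness.}
By coercivity, the optimal set is a nonempty polytope, on which $s$ determines $y$.
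Suppose that it has an edge.
Let $I_t\ne\emptyset$ be the set of pieces active in period $t$ along this edge, and let $d$ be the $s$-part of its direction.
Up to scaling, $d$ is the only non-zero solution of
\[
d_0=d_T=0,\qquad d_t=\rho_{ij}d_{t-1}\quad(i,j\in I_t,\ i\ne j).
\]
Let $t_0$ be the first index with $d_{t_0}\ne0$, and scale so that $d_{t_0}=1$.
Let $t_1\ge t_0$ be the largest index such that $|I_t|\ge2$ for all $t_0<t\le t_1$.
For these $t$, the number $d_t$ is a product of $t-t_0$ slopes $\rho_{ij}$.
In particular, $t_1<T$ and $|I_{t_1+1}|=1$.
Setting $d$ to zero after $t_1$ gives another solution, so $d$ already vanishes there.

Choose $i_t\in I_t$ for every $t$.
The objective is constant along the edge, so
\[
\sum_{t=t_0}^{t_1}(\gamma_{i_t}+\alpha_{i_{t+1}})\,d_t=0.
\]
Under the substitution, the left-hand side becomes a polynomial in $\tau$ with constant term $\gamma_{i_{t_0}}\ne0$, a contradiction.
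\end{proof}

\begin{lemma}[Renegar {\cite[Theorem~1.1]{renegar}}]\label{lem:renegar}
Consider first-order sentences over the reals with a fixed number of variables, whose atoms are polynomial equations and inequalities with integer coefficients.
Their truth can be decided in time polynomial in the encoding length of the sentence and the largest degree of its polynomials.
\end{lemma}

\end{document}
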